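# Certified probabilities of causation for arbitrary mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mediated probabilities of causation of Rubinstein, Cuellar and Malinsky measure whether a harm reached an individual through a given pathway, in light of that individual's mediator. They are identified for one monotone binary mediator. We allow any number of discrete or continuous mediators, with unknown causal order and no restriction on how the exposure changes them. The sharp lower bound can then be zero for every individual. We show that the attribution problem nevertheless has a unique solution. Under a nonparametric threshold model for the outcome, we determine the identified set of each mediated probability as a function of the mediators, and prove that it has a least informative member, the *certified probability*. Thresholding this one function gives a maximin verdict for every standard of proof at once. For the indirect pathway it reduces to the known formula in the binary case, and it continues to exist when cross-world ignorability is weakened or removed. It can be estimated at the rate of the outcome regressions, which is optimal in general.

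**Keywords:** Mediation analysis, probability of causation, partial identification, least favorable distributions, sensitivity analysis

## 1 Introduction

A court that hears a claim of injury must decide whether this claimant would have been spared without the exposure. The probability of causation formalizes that question [1]. The claim often names a mechanism as well. A patient may allege that a vaccine caused heart failure by inflaming the heart, and offer blood tests and imaging as evidence.

Rubinstein, Cuellar and Malinsky [2] defined probabilities of indirect, direct and total causation that condition on such evidence. They identified them for a single binary mediator under monotonicity and cross-world ignorability. They left three problems open: treating several, possibly continuous, mediators of unknown order; weakening the assumptions; and estimating the probabilities themselves rather than parametric projections.

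The usual response to a failure of identification is to bound each claimant's probability. Here that response breaks down. With a continuous mediator, the sharp lower bound on the probability of indirect causation is typically zero for everyone, however strong the indirect effect (Proposition 2). A court that relied on these bounds would reject more claims as its measurements improved.

These bounds cannot all be attained together, however. A model that clears the exposure for some claimants must implicate it for others. We therefore study the identified set of the whole function that maps evidence to probability, and make four contributions.

1. We characterize this set exactly for each of the three estimands (Theorem 1).
2. Our main result is that exactly one member never overstates the rate of causation among the claimants it places above any threshold. This member is least favorable for all standards of proof simultaneously (Theorem 2).
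3. For the indirect pathway, this remains true along a sensitivity model that ends with no cross-world ignorability at all (Theorem 3).
4. The function is Lipschitz in its observable inputs, which gives a rate-optimal nonparametric estimator (Theorem 4).

The nearest earlier results are the following. Lu et al. [3] identify posterior causal effects in monotone binary systems. Dawid, Humphreys and Musio [4] and Demuru, Musio and Dawid [5] bound the probability of causation using binary mediators. Kawakami and Tian [6, 7] allow continuous mediators, but need a further assumption to use the mediator as evidence [6, Remark 3]. In [7] they link its two potential values by rank preservation. Zhou and Sun [8] give sharp intervals, one record at a time, for finite variables in a known graph with independent disturbances. They name continuous responses and dependent disturbances as remaining problems. We permit both among the mediators.

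Our methods have a separate ancestry. That sets defined by submodular inequalities have a least informative element is an idea of Huber and Strassen [9], Fujishige [10], and Dutta and Ray [11]. Van Ommen et al. [12] find a related invariance to the loss in probability updating. We borrow the minimum-norm argument from [10] and the notion of a balanced allocation from Hajek [13]. The inequalities of Theorem 1 are flow conditions of Gale's type [14]. What is new is that attribution from mediator evidence has this structure. This is not automatic: a slightly stronger independence assumption destroys it (Remark 3).

Section 2 reviews the binary case. Section 3 contains the main results, Section 4 treats estimation, Section 5 works an example, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Background

We observe $O=(X,A,M,Y)$, with covariates $X$, a binary exposure $A$, and a binary outcome $Y$, where $Y=1$ is the harm. The mediator $M$ takes values in any standard Borel space $\mathcal M$, so it may be a vector or a trajectory. We fix a covariate value $x$. Every probability and independence statement below is conditional on $X=x$.

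Let $M(a)$ and $Y(a,m)$ be the potential variables, and put $Y(a)=Y(a,M(a))$. A *claimant* is an individual with $A=Y=1$. Following [2], the probabilities of indirect and direct causation are

$$
\begin{aligned}
\psi(m)&=P\{Y(1,M(0))=0,\ Y(0)=0\mid A=1,M=m,Y=1\},\\
\zeta(m)&=P\{Y(1,M(0))=1,\ Y(0)=0\mid A=1,M=m,Y=1\}.
\end{aligned}
$$

The total mediated probability of causation is $\delta=\psi+\zeta$. We write $\theta$ for any one of the three.

Let $P_a$ be the law of $M$ given $A=a$, and let $\mu_a(m)=P(Y=1\mid A=a,M=m)$. We abbreviate the risk under exposure as $r=\mu_1$. The claimants' evidence has the unnormalized law

$$C(dm)=r(m)\,P_1(dm).$$

**Proposition 1** ([2], Theorem 1). *Let $M$ be binary and $\gamma_a=P_a(\{1\})$. Assume consistency, positivity and ignorability of $A$. Assume also that $M(1)\ge M(0)$, that $Y(1,1)\ge Y(1,0)\ge Y(0,0)$ and $Y(1,1)\ge Y(0,1)$, and that*

$$\{Y(a,m)\}_{a,m}\ \perp\ \{M(0),M(1)\}.\tag{1}$$

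*Then*

$$\psi(1)=\Big[1-\frac{\mu_1(0)}{\mu_1(1)}\Big]\Big[1-\frac{\gamma_0}{\gamma_1}\Big].\tag{2}$$

The proof uses the fact that an ordered pair of binary variables has a joint law determined by its margins. This already fails with three levels.

## 3 Certified probabilities of causation

### 3.1 Identification

**Assumption 1** (Consistency). $M=M(A)$ and $Y=Y(A,M)$.

**Assumption 2** (Threshold outcome). $Y(a,m)=1\{U\le g_a(m)\}$, where $U$ is uniform on $(0,1)$ and $g_0,g_1:\mathcal M\to[0,1]$ are unknown measurable functions.

**Assumption 3** (A ignorability). $A$ is independent of $U$ and all potential variables, jointly.

**Assumption 4** (M ignorability). $U\perp M(1)$ and $U\perp M(0)$.

**Assumption 5** (Positivity). $0<P(A=1)<1$ and $P_0\ll P_1$.

Assumption 2 says that the settings $(a,m)$ can be ranked by harmfulness in the same way for everyone in the stratum. The ranking need not be known. This is the latent-index form of monotonicity [15], and a version of it is used in [6]. Assumption 4 is the usual ignorability condition for natural effects [16], stated for $U$. It concerns each potential mediator separately, whereas (1) concerns the pair. Nothing is assumed about the causal order of the mediators or about confounding among them.

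The next assumption is optional. Theorems 1, 2 and 4 hold with or without it.

**Assumption 6** (No prevention). $Y(1)\ge Y(1,M(0))\ge Y(0)$.

For $t\in(0,1)$ and measurable $S\subseteq\mathcal M$, define

$$F(t)=P_1(r\ge t),\qquad F_0(t)=P_0(r\ge t),\qquad G_S(t)=P_1(S\cap\{r\ge t\}).$$

Assumption 6 requires $F_0\le F$, and $\mu_0\le\mu_1$ almost surely under $P_0$. We take these conditions as given whenever it is imposed.

Given $U=t$, the counterfactual event in each estimand is $\{M(0)\in D_t\}$, where

$$
D_t=\begin{cases}\{\max(\mu_0,\mu_1)<t\}&\text{for }\psi,\\ \{\mu_0<t\le\mu_1\}&\text{for }\zeta,\\ \{\mu_0<t\}&\text{for }\delta.\end{cases}
$$

Put $q(t)=P_0(D_t)$. Without Assumption 6, define

$$\ell=(q+F-1)_+,\qquad \bar\ell=\min(q,F).$$

With Assumption 6, set both $\ell$ and $\bar\ell$ equal to $(q+F-1)_+$ for $\psi$ and $\delta$, and both equal to $\min(q,F)$ for $\zeta$.

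The *identified set* $\mathcal I$ consists of the functions $\theta$ produced by models that satisfy the assumptions and induce the observed law. We identify functions that agree $C$-almost everywhere.

**Theorem 1** (Identified set). *Under Assumptions 1–5, or 1–6, a measurable $\theta:\mathcal M\to[0,1]$ belongs to $\mathcal I$ if and only if*

$$L(S)\le\int_S\theta\,dC\le\bar L(S)\quad\text{for every measurable }S,\tag{3}$$

*where*

$$L(S)=\int_0^1(\ell-G_{S^c})_+\,dt,\qquad \bar L(S)=\int_0^1\min(\bar\ell,G_S)\,dt.$$

*Each bound is attained for each $S$.*

To read the theorem, consider exposed individuals with $U=t$. At least a fraction $\ell(t)$ of them are claimants harmed through the pathway. Claimants outside $S$ can account for at most $G_{S^c}(t)$ of this, and the rest must lie in $S$. A large group can therefore prove what none of its members can.

**Proposition 2.** *Suppose also that $P_1$ has no atoms and $P_1\ll P_0$. Then, up to a null set, $\mathcal M$ is a countable union of sets on each of which some $\psi\in\mathcal I$ vanishes.*

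### 3.2 The certified probability

A *verdict rule* is a measurable $d:\mathcal M\to[0,1]$, giving the probability of upholding a claim. A *standard of proof* $c\in[0,1)$ assigns cost $c$ to a wrongful award and $1-c$ to a wrongful denial. The balance of probabilities is $c=1/2$. Relative to denying all claims, the rule $d$ reduces expected cost by

$$B_c(d,\theta)=\int d\,(\theta-c)\,dC.$$

Let $\lambda$ be Lebesgue measure on $(0,1)$. For measurable $p:(0,1)\to[0,1]$ and $v\in[0,1]$, put

$$H_p(v)=\min\big\{c\ge0:\ \lambda\{t\le v:p(t)>c\}\le cv\big\}.$$

**Theorem 2** (Certified probability). *Under Assumptions 1–5, or 1–6, exactly one $\theta^*\in\mathcal I$ satisfies*

$$\int_{\{\theta^*>c\}}\theta\,dC\ \ge\ \int_{\{\theta^*>c\}}\theta^*\,dC\quad\text{for all }\theta\in\mathcal I\text{ and }c\in[0,1).\tag{4}$$

*It is the minimizer of $\int\theta^2\,dC$ over $\mathcal I$, and it has the following properties.*

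*(a) For every $\theta\in\mathcal I$ and every nondecreasing convex $\phi:\mathbb R\to\mathbb R$,*
$$\int\phi(\theta^*)\,dC\le\int\phi(\theta)\,dC.$$

*(b) For every $c$, the rule $d_c^*=1\{\theta^*>c\}$ satisfies*
$$B_c(d,\theta^*)\le B_c(d_c^*,\theta^*)\le B_c(d_c^*,\theta)\quad\text{for all rules }d\text{ and all }\theta\in\mathcal I.$$
*Hence $d_c^*$ maximizes the worst-case benefit, and the maximum is $V_c=\int(\theta^*-c)_+\,dC$.*

*(c) We have $\theta^*(m)=H_p(r(m))$, where*
$$p(t)=\min\{c\in[0,1]:G_{\{\theta^*\le c\}}(t)\ge\ell(t)\}.\tag{5}$$

*Under Assumption 6, part (a) holds for all convex $\phi$, and $d_c^*$ also minimizes the worst-case total cost.*

We call $\theta^*$ the *certified probability*. It is determined by the observed law.

Suppose a court upholds the claims with $\theta^*>c$. By (4), in every compatible model, the share of those claims that are valid is at least their average certified probability. By (b), no other rule has a better guarantee, even a randomized one. The reason is that $\theta^*$ is the true probability in one compatible model, and that single model is the worst case for every $c$. Part (c) shows that the evidence enters only through the risk $r(m)$, whatever the dimension of $m$.

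### 3.3 Relation to the binary formula

Let $(R_0,R_1)$ be the comonotone coupling of the laws of $r$ under $P_0$ and $P_1$. An analyst who assumed that the exposure preserves ranks in risk would report $\psi(m)=\kappa(r(m))$, where

$$\kappa(v)=E\{(1-R_0/R_1)_+\mid R_1=v\},\qquad v>0.$$

**Proposition 3.** *If $\mu_0\le\mu_1$ almost surely under $P_0$ and $\kappa$ has a nondecreasing version, then $\psi^*=\kappa\circ r$.*

This applies to every law compatible with Proposition 1, and gives $\psi^*(1)$ equal to (2). So (2) yields optimal verdicts even when $M(1)\ge M(0)$ and (1) fail. When $\kappa$ is not monotone, rank preservation can select the wrong claimants, as Section 5 shows.

**Remark 1.** If $Y(0)\le Y(1,M(0))$, the results for $\psi$ need Assumption 2 only at $a=1$, since the defining event then involves only $Y(1,\cdot)$. For binary $M$, the assumptions in this form follow from those of Proposition 1.

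**Remark 2.** Lemma 6 below gives $\psi^*\le\delta^*$ and $\zeta^*\le\delta^*$. Each certified probability is attained in its own model, and we do not claim that $\psi^*+\zeta^*=\delta^*$.

### 3.4 Relaxing cross-world ignorability

No experiment can enforce independence between $Y(1,\cdot)$ and $M(0)$. We now relax it for

$$\psi^\circ(m)=P\{Y(1,M(0))=0\mid A=1,M=m,Y=1\},$$

which equals $\psi(m)$ whenever $Y(0)\le Y(1,M(0))$. Fix $\varepsilon\in[0,1]$.

**Assumption 4′** (Partial ignorability). $U\perp M(1)$, and the law of $(M(0),U)$ is at least $(1-\varepsilon)\,P_0\otimes\lambda$ as a measure.

Thus a fraction $\varepsilon$ of the joint law is an arbitrary coupling. At $\varepsilon=1$, the dependence of $M(0)$ on the other latent variables is unrestricted.

**Theorem 3** (Sensitivity). *Impose Assumptions 1, 3, 4′ and 5, and Assumption 2 at $a=1$ only. The sharp lower bound on $\int_S\psi^\circ dC$ is*

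$$L_\varepsilon(S)=\max_{0\le\tau\le1}\Big\{\int_0^1\big[G_S(t)-(1-\varepsilon)F_0(t)-\varepsilon1(t\le\tau)\big]_+dt-\varepsilon P_0(r>\tau)\Big\}.$$

*The identified set of $\psi^\circ$ has exactly one member satisfying (4). That member minimizes $\int\theta^2dC$ and has properties (a) and (b) of Theorem 2.*

At $\varepsilon=1$ the bound becomes $\max_\tau\{\int_S(r-\tau)_+dP_1-P_0(r>\tau)\}$. Maximizing $L_1(S)-cC(S)$ over $S$ gives an explicit maximin rule that uses no cross-world ignorability. It upholds a claim when $r(m)>\tau_c/(1-c)$, where $\tau_c$ maximizes

$$\int\{(1-c)r-\tau\}_+\,dP_1-P_0(r>\tau).$$

## 4 Estimation

We return to the setting of Theorem 2. An *allocation* is a measurable $z:\mathcal M\times(0,1)\to[0,1]$ that vanishes outside $\Gamma=\{(m,t):t\le r(m)\}$. Its *load* is the function $t\mapsto\int z(m,t)\,P_1(dm)$. It induces

$$\theta_z(m)=\frac1{r(m)}\int_0^1z(m,t)\,dt,$$

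with $\theta_z=0$ where $r=0$. The proof of Theorem 2 shows that $\theta^*$ is obtained by minimizing $\int\theta_z^2\,dC$ over allocations with load $\ell$.

Take any $[0,1]$-valued estimates $\hat\mu_0$ and $\hat r=\hat\mu_1$, and any estimated mediator laws $\hat P_0,\hat P_1$ at the covariate value $x$. Compute $\hat F$, $\hat q$ and $\hat\ell$ by substitution, and solve the same minimization. It is always feasible, because $0\le\hat\ell\le\hat F$. For finitely supported $\hat P_a$ it is a finite convex quadratic program. Finally, compute $\hat p$ from (5) and define, for every $m$,

$$\hat\theta(m)=H_{\hat p}(\hat r(m)).$$

We measure the error in the inputs by $\Delta=\|\hat q-q\|_{L^1(\lambda)}+e+W$, where

$$e=\|\hat r-r\|_{L^1(P_1)},\qquad W=\int_0^1\big|\hat P_1(\hat r\ge t)-P_1(\hat r\ge t)\big|\,dt.$$

**Theorem 4** (Estimation). *For any such estimates,*

$$\int|\hat\theta-\theta^*|\,dC\le4\Delta,\qquad \inf_{\theta\in\mathcal I}B_c\big(1\{\hat\theta>c\},\theta\big)\ge V_c-4\Delta\quad\text{for all }c\in[0,1).$$

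*If $\hat P_a$ is the empirical law of $n_a$ independent draws from $P_a$, independent of the fitted regressions, then*

$$E\Delta\le E\|\hat\mu_1-\mu_1\|_{L^1(P_1)}+\sum_{a=0}^1\Big\{E\|\hat\mu_a-\mu_a\|_{L^1(P_0)}+\frac1{2\sqrt{n_a}}\Big\}.$$

The constants do not depend on $\mathcal M$. No margin condition, mediator density or lower bound on $r$ is needed. Within a covariate stratum, parametric regressions give a root-$n$ rate. With $\beta$-smooth regressions on $k$ continuous mediators, the rate is $n^{-\beta/(2\beta+k)}$ under the usual design conditions [17]. Proposition 5 shows that no estimator of $\psi^*$ or $\delta^*$ can improve on the regression rate in general.

## 5 Numerical illustration

Consider two binary mediators of unknown order under Assumptions 1–6. All entries below are exact.

| $m$ | $P_0$ | $P_1$ | $r$ | Sharp interval for $\psi(m)$ | Rank-preserving value | $\psi^*(m)$ |
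|---|---|---|---|---|---|---|
| $(0,0)$ | 0.88 | 0.4 | 0.2 | $\{0\}$ | $0$ | $0$ |
| $(1,0)$ | 0.04 | 0.2 | 0.4 | $[1/5,\ 1/2]$ | $1/2$ | $1/2$ |
| $(0,1)$ | 0.04 | 0.2 | 0.6 | $[1/3,\ 2/3]$ | $2/3$ | $19/35$ |
| $(1,1)$ | 0.04 | 0.2 | 0.8 | $[9/20,\ 7/10]$ | $9/20$ | $19/35$ |

On the intervals $(0.2,0.4]$, $(0.4,0.6]$ and $(0.6,0.8]$, the load $\ell$ equals $0.48$, $0.32$ and $0.16$. It is zero elsewhere. The last column arises from the allocation whose values on these intervals are $(1,0,0)$, $(29/35,4/5,0)$ and $(4/7,4/5,4/5)$ for the last three rows. Its two nonempty upper level sets attain $L$, with values $0.192$ and $0.152$. It therefore satisfies (4).

At $c=1/2$, the individual lower bounds uphold no claim. Neither does ignoring the claimant's mediators, which gives probability $24/55$. Rank preservation upholds only $m=(0,1)$, where as few as one third of the claims may be valid.

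The certified rule upholds $S=\{(0,1),(1,1)\}$, and at least $19/35\approx54\%$ of these claims are valid in every compatible model. Taking $\tau=0.2$ in Theorem 3 gives $L_\varepsilon(S)\ge0.152-0.072\varepsilon$. Since $C(S)=0.28$, a majority remain valid for every $\varepsilon<1/6$.

## 6 Conclusion

With rich mediator evidence, the mediated probabilities of causation are not identified, and individual bounds can be useless. There is still one compatible probability that is safe to act on at every standard of proof, and it is no harder to estimate than a regression.

The guarantee concerns the groups $\{\theta^*>c\}$. It is not a lower bound for each individual, which Proposition 2 rules out. We assume that the claimant's mediators are all observed, and that mediator and outcome are unconfounded under exposure. Theorem 3 covers only the indirect pathway, and Theorem 4 only $\varepsilon=0$. We have not constructed confidence bands for $\theta^*$. Proposition 4 shows how much survives without the threshold model.

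## Appendix A: Additional theoretic results

**Proposition 4** (No threshold model). *Replace Assumptions 2 and 4 by (1), with $Y(a,\cdot)$ jointly measurable, and do not impose Assumption 6. Then $L$ is still the sharp lower bound for $\delta$. The same holds for $\psi$ if $Y(0,m)\le Y(1,m)$ for all $m$. In these cases the function $\theta^*$ of Theorem 2 satisfies (4) against every compatible $\theta$, and $d_c^*$ is maximin among nonrandomized rules.*

*Proof.* Take $a=0$ for $\delta$ and $a=1$ for $\psi$, so that $q(t)=P_0(\mu_a<t)$. Then

$$
\begin{aligned}
\int_S\theta\,dC&\ge E\big[1\{M(1)\in S\}\,\{r(M(1))-\mu_a(M(0))\}_+\big]\\
&=\int_0^1P\{M(1)\in S,\ r(M(1))\ge t>\mu_a(M(0))\}\,dt\\
&\ge\int_0^1(G_S+q-1)_+\,dt=L(S).
\end{aligned}
$$

The first step uses (1) and the Fréchet bound given both potential mediators. The third uses the Fréchet bound again. Both are equalities if $(r1_S)(M(1))$ and $\mu_a(M(0))$ are comonotone and the outcomes follow Assumption 2 with an independent $U$. The remaining claims depend only on $L$. ∎

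**Remark 3** (A least element need not exist). Let $\mathcal M=\{0,1,2\}$, $\mu_0=\mu_1=(0,\tfrac12,1)$, $P_1=(\tfrac13,\tfrac13,\tfrac13)$ and $P_0=(\tfrac23,0,\tfrac13)$. Add (1) to Assumptions 1–5. Then $\psi(m)=1-P\{M(0)=2\mid M(1)=m\}$ for $m=1,2$, so the identified set is $\{\psi(1)+\psi(2)\ge1\}$. The integral $\int\psi\,dC$ is minimized only at $(1,0)$, and $\int(\psi-\frac12)_+dC$ only at $(\frac12,\frac12)$. No member has property (a).

**Proposition 5** (Lower bound). *Let $\mathcal F$ be a class of functions from a space $\mathcal M_0$ to $[\frac12,1]$, and let $Q$ be a law on $\mathcal M_0$. Adjoin a point $o$. Consider the observed laws with $P(A=1)=\frac12$, $P_0$ concentrated at $o$, $P_1=(P_0+Q)/2$, $\mu_0(o)=\mu_1(o)=\frac12$, and $\mu_1=f\in\mathcal F$ on $\mathcal M_0$. From $n$ observations, the minimax $L^1(C)$ risk for $\psi^*$ or $\delta^*$ is at least one eighth of the minimax $L^1(Q)$ risk for binary regression over $\mathcal F$ with design $Q$.*

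*Proof.* Here $M(0)=o$, so $\theta=1-1/(2f)$ on $\mathcal M_0$ in every compatible model. Clip any estimator $\tilde\theta$ to $[0,\frac12]$, which cannot increase its error, and put $\tilde f=1/\{2(1-\tilde\theta)\}$. Then $|\tilde f-f|\le2|\tilde\theta-\theta|$, and $C\ge Q/4$ on $\mathcal M_0$. Finally, $n$ copies of $O$ can be simulated from $n$ regression observations without knowing $f$. ∎

## Appendix B: Proofs

Statements about allocations and loads hold almost everywhere.

### B.1 Identification

**Lemma 1.** *$\mathcal I$ is the set of $\theta_z$ for allocations $z$ with load between $\ell$ and $\bar\ell$. It is nonempty, convex and closed in $L^2(C)$.*

*Proof.* By Assumptions 1–4, $M(a)$ has law $P_a$, and $g_a=\mu_a$ almost surely under $P_a$. By positivity, $g_1=\mu_1$ almost surely under $P_0$ as well. Define

$$\tilde z(m,t)=P\{M(0)\in D_U\mid M(1)=m,\ U=t\},\qquad z=\tilde z\,1_\Gamma.$$

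Since $(M(1),U)$ has law $P_1\otimes\lambda$ and $Y(1)=1_\Gamma(M(1),U)$, we have $\theta=\theta_z$. Since $U\perp M(0)$, we have $\int\tilde z(m,t)P_1(dm)=q(t)$. The section of $\Gamma$ at $t$ has mass $F(t)$, so the load of $z$ lies between $(q+F-1)_+$ and $\min(q,F)$.

Conversely, let $z$ have a load $k$ in this range. Extend it to $\tilde z$ by the value $(q-k)/(1-F)\in[0,1]$ outside $\Gamma$, with $0/0=0$. Draw $A$, $U$ and $M(1)\sim P_1$ independently, and put $g_a=\mu_a$. With probability $\tilde z(M(1),U)$, draw $M(0)$ from $P_0(\cdot\mid D_U)$. Otherwise draw it from $P_0(\cdot\mid D_U^c)$. Then $M(0)$ has law $P_0$ given $U$. This model satisfies Assumptions 1–5, induces the observed law, and produces $\theta_z$.

Now impose Assumption 6. Outside $\Gamma$ all three outcomes in that assumption vanish. There $\tilde z=1$ for $\psi$ and $\delta$, and $\tilde z=0$ for $\zeta$. The load is therefore $q+F-1$ or $q$ respectively, which is $\ell$.

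For the converse under Assumption 6, partition $\mathcal M$, up to a $P_0$-null set, into

$$E_t^1=\{\mu_1<t\},\qquad E_t^2=\{\mu_0<t\le\mu_1\},\qquad E_t^3=\{t\le\mu_0\}.$$

Put $s_1=F-F_0$, $s_2=P_0(E_t^2)$ and $s_3=P_0(E_t^3)$. These are nonnegative and sum to $F$. Let $J$ be $\{1\}$, $\{2\}$ or $\{1,2\}$ for $\psi$, $\zeta$ or $\delta$, so that $\ell=\sum_{j\in J}s_j$.

Let $z$ have load $\ell$. If $(M(1),U)\notin\Gamma$, choose the label $j=1$. Otherwise choose $j\in J$ with probability $zs_j/\ell$, and $j\notin J$ with probability $(1-z)s_j/(F-\ell)$. Given $U=t$, label $j$ has probability $P_0(E_t^j)$. Drawing $M(0)$ from $P_0(\cdot\mid E_U^j)$ gives a model that satisfies Assumptions 1–6 and produces $\theta_z$.

The admissible allocations form a bounded closed convex subset of $L^2(P_1\otimes\lambda)$, which is therefore weakly compact. It contains $(\ell/F)1_\Gamma$. The map $z\mapsto\theta_z$ is linear, and is bounded into $L^2(C)$ by Jensen's inequality. Its image is thus convex and closed. ∎

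The next lemma is the Neyman–Pearson construction, applied at each $t$.

**Lemma 2.** *Let $w:\mathcal M\to[a,b]$ and $0\le k\le F$ be measurable, and put $p(t)=\min\{c\in[a,b]:G_{\{w\le c\}}(t)\ge k(t)\}$. There is an allocation $z$ with load $k$ such that, on $\Gamma$, $z=1$ where $w(m)<p(t)$ and $z=0$ where $w(m)>p(t)$. For every real $c$,*

$$\int_{\{w\le c\}}z\,dP_1=\min(k,G_{\{w\le c\}}),\qquad\int_{\{w>c\}}z\,dP_1=(k-G_{\{w\le c\}})_+.$$

*Proof.* The function $p$ is measurable, and $G_{\{w<p(t)\}}(t)\le k(t)\le G_{\{w\le p(t)\}}(t)$. Where $w(m)=p(t)$, give $z$ the value $\{k(t)-G_{\{w<p(t)\}}(t)\}/G_{\{w=p(t)\}}(t)$. The identities follow by treating $c<p(t)$ and $c\ge p(t)$ separately. ∎

*Proof of Theorem 1.* An allocation with load $k\in[\ell,\bar\ell]$ satisfies

$$(\ell-G_{S^c})_+\le\int_Sz\,dP_1\le\min(\bar\ell,G_S).$$

Integrating over $t$ gives (3).

Next take a bounded measurable $w$. Apply Lemma 2 with $k$ equal to $G_{\{w\le0\}}$ clipped to $[\ell,\bar\ell]$, so that $\theta_z\in\mathcal I$.

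- For $c\ge0$, we have $(k-G_{\{w\le c\}})_+=(\ell-G_{\{w\le c\}})_+$, since either $k=\ell$ or both sides vanish.
- For $c<0$, we have $\min(k,G_{\{w\le c\}})=\min(\bar\ell,G_{\{w\le c\}})$, since either $k=\bar\ell$ or both sides equal $G_{\{w\le c\}}$.

Writing $w=\int_0^\infty1(w>c)\,dc-\int_{-\infty}^01(w\le c)\,dc$, we obtain

$$\int w\,\theta_z\,dC=\int_0^\infty L(\{w>c\})\,dc-\int_{-\infty}^0\bar L(\{w\le c\})\,dc.\tag{6}$$

The choices $w=\pm1_S$ show that both bounds are attained.

If $\theta$ satisfies (3), then (6) gives $\int w\theta_z\,dC\le\int w\theta\,dC$. So no bounded $w$ strictly separates $\theta$ from $\mathcal I$. The set $\mathcal I$ is convex, and is closed in $L^1(C)$ because its members are uniformly bounded. The Hahn–Banach theorem gives $\theta\in\mathcal I$. ∎

*Proof of Proposition 2.* For $\psi$ we have $q\le1-F_0$, so $L(S)\le\int(G_S-F_0)_+dt$. This vanishes if $S\subseteq\{r\le b\}$ and $P_1(S)\le P_0(r\ge b)$. Whenever $P_1(r\ge b)>0$, also $P_0(r\ge b)>0$. As $P_1$ has no atoms, $\{r\le b\}$ then splits into finitely many such sets $S$. Countably many such $b$ suffice to cover $P_1$-almost all of $\mathcal M$. By Theorem 1, each bound $L(S)=0$ is attained. ∎

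### B.2 The certified probability

**Lemma 3.** *Let $\mathcal J\subseteq L^2(C)$ be a nonempty closed convex set of $[0,1]$-valued functions. Let $\Lambda$ be a nondecreasing set function with $\int_S\theta\,dC\ge\Lambda(S)$ for all $\theta\in\mathcal J$ and all $S$. Suppose that every measurable $w:\mathcal M\to[0,1]$ satisfies*

$$\inf_{\theta\in\mathcal J}\int w\theta\,dC\le\int_0^1\Lambda(\{w>c\})\,dc.\tag{7}$$

*Then the minimum-norm element $\theta^*$ is the only member satisfying (4) over $\mathcal J$, and it has properties (a) and (b) over $\mathcal J$.*

*Proof.* The minimum-norm element is characterized by

$$\int(\theta^*)^2dC\le\int\theta^*\theta\,dC\quad\text{for all }\theta\in\mathcal J.\tag{8}$$

Put $S_c=\{\theta^*>c\}$. By (8), and (7) with $w=\theta^*$,

$$\int_0^1\!\!\int_{S_c}\theta^*\,dC\,dc=\int(\theta^*)^2dC\le\int_0^1\Lambda(S_c)\,dc.$$

The inner integral on the left is at least $\Lambda(S_c)$, so the two agree for almost every $c$. This proves (4) for almost every $c$. Letting $c$ decrease to a given value proves it for all $c$. Conversely, integrating (4) over $c$ gives (8), which proves uniqueness.

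For any rule $d$ and any $\theta\in\mathcal J$,

$$B_c(d,\theta^*)\le\int(\theta^*-c)_+dC=B_c(d_c^*,\theta^*)\le B_c(d_c^*,\theta)\le\int(\theta-c)_+dC,$$

where the middle inequality is (4). This proves (b). It also proves (a), because on $[0,1]$ a nondecreasing convex $\phi$ is a constant plus a nonnegative mixture of the functions $(\,\cdot-c)_+$ with $c\in[0,1)$. ∎

**Lemma 4.** *For $v>0$, $H_p(v)$ is the unique $c\in[0,1]$ such that*

$$\lambda\{t\le v:p>c\}\le cv\le\lambda\{t\le v:p\ge c\}.\tag{9}$$

*For $v,v'\in[0,1]$ and $c\ge0$,*

$$v\,|H_p(v')-H_p(v)|\le|v'-v|,\qquad H_p(v)>c\iff\lambda\{t\le v:p>c\}>cv.\tag{10}$$

*Proof.* The map $c\mapsto\lambda\{t\le v:p>c\}-cv$ is nonincreasing and right-continuous. This gives the equivalence in (10) and the left inequality in (9). Its left limit gives the right inequality, which is trivial at $c=0$. If $c<c'$ both satisfied (9), then

$$c'v\le\lambda\{t\le v:p\ge c'\}\le\lambda\{t\le v:p>c\}\le cv,$$

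a contradiction.

Put $h(v)=vH_p(v)$. We claim that $0\le h(v')-h(v)\le v'-v$ for $v<v'$. Write $c=H_p(v)$ and $c'=H_p(v')$. The claim is clear if $v=0$ or $c=c'$.

- If $c'>c$, then $cv\le c'v'\le\lambda\{t\le v':p\ge c'\}\le cv+(v'-v)$.
- If $c'<c$, then $cv'\ge c'v'\ge\lambda\{t\le v':p>c'\}\ge cv$.

Finally, $v\{H_p(v')-H_p(v)\}$ is the difference of $h(v')-h(v)$ and $(v'-v)H_p(v')$. For either order of $v$ and $v'$, both terms lie between $0$ and $v'-v$. ∎

*Proof of Theorem 2.* By Lemma 1, (3) and (6), Lemma 3 applies with $\mathcal J=\mathcal I$ and $\Lambda=L$. This gives existence, uniqueness, (a) and (b). Under Assumption 6, $\int\theta\,dC=\int\ell\,dt$ is constant on $\mathcal I$. Adding a linear function to $\phi$ then extends (a) to all convex $\phi$. The total cost is $(1-c)\int\theta\,dC-B_c(d,\theta)$, so (b) gives the minimax claim.

For (c), write $\theta^*=\theta_{z^*}$, where $z^*$ has load $k^*\ge\ell$. By (4) at $c=0$ and the sharpness of $L$,

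$$\int k^*\,dt=\int\theta^*dC=L(\{\theta^*>0\})\le\int\ell\,dt.$$

Hence $k^*=\ell$. Let $z$ and $p$ come from Lemma 2 with $w=\theta^*$, $[a,b]=[0,1]$ and $k=\ell$. Both $\theta_z$ and $\theta^*$ attain $L$ on every set $\{\theta^*>c\}$, so $\int\theta^*\theta_z\,dC=\int(\theta^*)^2dC$. The loads of $z$ and $z^*$ also agree. Therefore

$$\iint\{\theta^*(m)-p(t)\}\{z^*(m,t)-z(m,t)\}\,P_1(dm)\,dt=0.$$

The integrand is nonnegative by the construction of $z$. It follows that, on $\Gamma$,

$$z^*=1\text{ where }\theta^*(m)<p(t),\qquad z^*=0\text{ where }\theta^*(m)>p(t).\tag{11}$$

Integrating (11) over $t\le r(m)$ shows that $c=\theta^*(m)$ satisfies (9) with $v=r(m)$. Lemma 4 gives (c). ∎

We call $(z,p)$ *balanced* if (11) holds for $z$ and $\theta_z$. The argument above produces a balanced pair from any $(P_1,r,\ell)$ with $0\le\ell\le F$, on taking $\bar\ell=\ell$. It therefore applies to the estimated inputs of Section 4.

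*Proof of Proposition 3.* Given $(R_0,R_1)$, draw $M(0)$ and $M(1)$ independently, with $M(a)\sim P_a(\cdot\mid r=R_a)$. Take $A$ and $U$ independent of these and of each other, and put $g_a=\mu_a$. This model satisfies Assumptions 1–5, and Assumption 6 when $F_0\le F$. It produces $\psi=\kappa\circ r$.

Each $S=\{\kappa\circ r>c\}$ is an upper set in $r$. By comonotonicity,

$$P\{M(1)\in S,\ R_1\ge t>R_0\}=\{G_S(t)-F_0(t)\}_+.$$

So $\int_S\psi\,dC=L(S)$, and (4) holds. ∎

### B.3 Sensitivity

Let $\mathcal Y$ be the set of measurable $y:(0,1)\to[0,1]$ with $\int_\tau^1y\,dt\le P_0(r>\tau)$ for all $\tau\in[0,1]$. It is convex and weakly compact in $L^2(\lambda)$. For measurable $T\subseteq(0,1)$, put

$$\rho(T)=\inf_{0\le\tau\le1}\big[\lambda(T\cap(0,\tau])+P_0(r>\tau)\big].$$

Splitting $T$ at $\tau$ shows that $\int_Ty\,dt\le\rho(T)$ for all $y\in\mathcal Y$.

**Lemma 5.** *(i) If $(M(0),U)$ has a law $Q$ with margins $P_0$ and $\lambda$, then $y_Q(t)=Q\{r(M(0))\ge t\mid U=t\}$ belongs to $\mathcal Y$. Every $y\in\mathcal Y$ satisfies $y\le y_Q$ for some such $Q$.*

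*(ii) For measurable $p:(0,1)\to[0,1]$, $\ \max_{y\in\mathcal Y}\int py\,dt\ge\int_0^1\rho(\{p>c\})\,dc$.*

*Proof.* (i) We have $\int_\tau^1y_Q\,dt=Q\{\tau<U\le r(M(0))\}\le P_0(r>\tau)$.

Conversely, mark $U$ with probability $y(U)$. If it is marked, put $Z=\int_U^1y\,dt$. Otherwise draw $Z$ uniformly on $(\int_0^1y\,dt,\,1)$. Then $Z$ is uniform on $(0,1)$, so $R=\max\{v\in[0,1]:P_0(r\ge v)\ge Z\}$ has the law of $r$ under $P_0$. If $U$ is marked, then $Z\le P_0(r\ge v)$ at $v=U$, and so $R\ge U$. Draw $M(0)$ from $P_0(\cdot\mid r=R)$.

(ii) We first show that any $y_0\in\mathcal Y$ vanishing outside $T$ can be increased to some $y\in\mathcal Y$ that vanishes outside $T$ and has $\int y\,dt\ge\rho(T)$. By weak compactness, choose an increase $y\in\mathcal Y$, vanishing outside $T$, with the largest integral.

The slack $P_0(r>\tau)-\int_\tau^1y\,dt$ is nonnegative, lower semicontinuous, and zero at $\tau=1$. Let $\tau_0$ be its smallest zero. For $\tau_1<\tau_0$ it has a positive minimum $\eta\le1$ on $[0,\tau_1]$. Hence $y+\eta(1-y)1_{T\cap(0,\tau_1]}\in\mathcal Y$. Maximality forces $y=1$ on $T\cap(0,\tau_0)$, and therefore

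$$\int y\,dt=\lambda(T\cap(0,\tau_0])+P_0(r>\tau_0)\ge\rho(T).$$

Starting from zero, apply this step to $T_j=\{p>j/N\}$ for $j=N-1,\dots,1$ in turn. The final $y$ has $\int_{T_j}y\,dt\ge\rho(T_j)$ for every $j$. Thus

$$\int py\,dt\ge\frac1N\sum_{j=1}^{N-1}\rho(T_j)\ge\int_{1/N}^1\rho(\{p>c\})\,dc.$$

Let $N\to\infty$. ∎

*Proof of Theorem 3.* Put $f=F-(1-\varepsilon)F_0$. Let $\mathcal J$ be the set of $\theta_z$ for allocations $z$ with load at least $f-\varepsilon y$ for some $y\in\mathcal Y$. The admissible pairs $(z,y)$ form a nonempty weakly compact convex set, so $\mathcal J$ is closed and convex.

*Step 1: reduction to $\mathcal J$.* Under Assumption 4′, $(M(0),U)$ has law $(1-\varepsilon)P_0\otimes\lambda+\varepsilon Q$ for some coupling $Q$. The probability that $r(M(0))<t$ given $U=t$ is then

$$q_Q=1-(1-\varepsilon)F_0-\varepsilon y_Q.$$

Repeat the first two paragraphs of the proof of Lemma 1 with $D_t=\{r<t\}$. Use the law of $M(0)$ given $U=t$ in place of $P_0$, and generate $Y(0,\cdot)$ from an independent uniform. For fixed $Q$, the attainable functions are the $\theta_z$ with load between $(q_Q+F-1)_+=(f-\varepsilon y_Q)_+$ and $\min(q_Q,F)$.

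By Lemma 5(i), the identified set is contained in $\mathcal J$. Moreover, each member of $\mathcal J$ dominates a member of the identified set. To see this, choose $Q$ with $y_Q\ge y$, and scale $z$ down at each $t$ to load $(f-\varepsilon y_Q)_+$. So the two sets have the same lower bounds and the same minimum-norm element.

*Step 2: validity of the bound.* Optimizing over $T$ for fixed $\tau$ shows that

$$L_\varepsilon(S)=\sup_T\Big[\int_T(f-G_{S^c})\,dt-\varepsilon\rho(T)\Big].\tag{12}$$

The maximum over $\tau$ in the theorem exists by upper semicontinuity. For $\theta_z\in\mathcal J$ and any $T$, we have $\int_S\theta_z\,dC\ge\int_T(f-\varepsilon y-G_{S^c})\,dt$. Since $\int_Ty\,dt\le\rho(T)$, it follows that $\int_S\theta_z\,dC\ge L_\varepsilon(S)$.

*Step 3: condition (7).* Fix $w:\mathcal M\to[0,1]$. For $y\in\mathcal Y$ and measurable $p:(0,1)\to[0,1]$, define

$$\Phi(y,p)=\int p\,(f-\varepsilon y)\,dt-\iint_\Gamma\{p(t)-w(m)\}_+\,P_1(dm)\,dt.$$

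For each $y$, apply Lemma 2 with $[a,b]=[0,1]$ and $k=(f-\varepsilon y)_+$. The resulting $p$ vanishes where $k$ does. Hence $\theta_z\in\mathcal J$ and

$$\int w\theta_z\,dC=\int pk\,dt+\iint(w-p)z\,dP_1\,dt=\Phi(y,p).$$

Both arguments of $\Phi$ range over weakly compact convex subsets of $L^2(\lambda)$. The function is affine and weakly continuous in $y$. It is concave and norm-continuous, hence weakly upper semicontinuous, in $p$. These are sufficient conditions for Sion's minimax theorem [18], which gives

$$\inf_{\theta\in\mathcal J}\int w\theta\,dC\le\inf_y\sup_p\Phi(y,p)=\sup_p\inf_y\Phi(y,p).$$

Now use Lemma 5(ii) and the identity $(p-w)_+=\int_0^11(p>c,\ w\le c)\,dc$. For every $p$,

$$\inf_y\Phi(y,p)\le\int_0^1\Big[\int_{\{p>c\}}(f-G_{\{w\le c\}})\,dt-\varepsilon\rho(\{p>c\})\Big]dc\le\int_0^1L_\varepsilon(\{w>c\})\,dc,$$

where the last step is (12). This proves (7) with $\Lambda=L_\varepsilon$. Taking $w=1_S$ proves sharpness, and Lemma 3 gives the remaining claims. ∎

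### B.4 Estimation

**Lemma 6** (Stability). *On one probability space $(\Omega,P)$, let $(z,p)$ and $(z',p')$ be balanced for risks $r,r'$, with loads $\ell,\ell'$ and induced functions $\theta,\theta'$. Then*

$$
\begin{aligned}
\int r(\theta-\theta')_+\,dP&\le\int(\ell-\ell')_+\,dt+\int|r-r'|\,dP,\\
\int r(\theta'-\theta)_+\,dP&\le\int(\ell'-\ell)_+\,dt+\int|r-r'|\,dP.
\end{aligned}
$$

*Proof.* Let $S=\{\theta>\theta'\}$ and $T=\{p>p'\}$. On $S\times T^c$, if $z>0$ then $p'\ge p\ge\theta>\theta'$, so $z'=1$ provided $t\le r'$. Thus $z-z'\le1(r'<t\le r)$ there. In the same way, $z'-z\le1(r<t\le r')$ on $S^c\times T$. Therefore

$$
\begin{aligned}
\int_S(r\theta-r'\theta')\,dP&=\iint_{\Omega\times T}(z-z')+\iint_{S\times T^c}(z-z')+\iint_{S^c\times T}(z'-z)\\
&\le\int(\ell-\ell')_+\,dt+\int_S(r-r')_+\,dP+\int_{S^c}(r'-r)_+\,dP.
\end{aligned}
$$

The first claim follows from $r(\theta-\theta')\le r\theta-r'\theta'+(r'-r)_+$. For the second, exchange the two pairs in the display and use $r(\theta'-\theta)\le r'\theta'-r\theta+(r-r')_+$. ∎

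*Proof of Theorem 4.* Norms below are in $L^1(\lambda)$. We have $\|\hat F-F\|\le e+W$. Both $\ell$ and $\ell-F$ are 1-Lipschitz in each of $q$ and $F$. Hence

$$\|\hat\ell-\ell\|\le\Delta,\qquad\|(\hat\ell-\hat F)-(\ell-F)\|\le\Delta.\tag{13}$$

*Error of $\hat\theta$.* The number $W$ is the Wasserstein distance between the laws of $\hat r$ under $P_1$ and $\hat P_1$. Lifting their quantile coupling gives $M\sim P_1$ and $M'\sim\hat P_1$ with $E|\hat r(M)-\hat r(M')|=W$. On this space, apply Lemma 6 to the true solution at $M$ and the estimated solution at $M'$. This gives

$$E\,r(M)\,|\theta^*(M)-\hat\theta(M')|\le\Delta+2(e+W).$$

By the inequality in (10),

$$E\,r(M)\,|\hat\theta(M')-\hat\theta(M)|\le e+E\,\hat r(M)\,|\hat\theta(M')-\hat\theta(M)|\le e+W.$$

The sum of the two bounds is at most $4\Delta$.

*Benefit of the estimated rule.* Fix $c$. For measurable $T\subseteq(0,1)$, define

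$$\phi_T(v)=\lambda(T\cap(0,v])-cv,\qquad K(T)=\int_T(\ell-F)\,dt+\int\{\phi_T(r)\}_+\,dP_1.$$

The function $\phi_T$ is 1-Lipschitz. For all $S$, $T$ and $\theta\in\mathcal I$,

$$B_c(1_S,\theta)\ge L(S)-cC(S)\ge\int_T(\ell-F)\,dt+\int_S\phi_T(r)\,dP_1.\tag{14}$$

Taking $\theta=\theta^*$ and $S=\{\phi_T(r)>0\}$ shows that $V_c\ge K(T)$.

Equality holds for $T=\{p>c\}$. Indeed, (10) then gives $S=\{\theta^*>c\}$. By (11), $z^*=0$ on $S\times T^c$ and $z^*=1_\Gamma$ on $S^c\times T$, so $\int_S\theta^*dC=\int_T(\ell-G_{S^c})\,dt$. Thus $V_c=\max_TK(T)$.

Likewise $\hat T=\{\hat p>c\}$ maximizes the estimated functional $\hat K$. By (13) and the Lipschitz property, $|\hat K(T)-K(T)|\le2\Delta$ for every $T$. Apply (14) with $T=\hat T$ and $S=\{\hat\theta>c\}=\{\phi_{\hat T}(\hat r)>0\}$. For every $\theta\in\mathcal I$,

$$B_c(1_S,\theta)\ge\int_{\hat T}(\ell-F)\,dt+\int\{\phi_{\hat T}(\hat r)\}_+\,dP_1-e\ \ge\ \hat K(\hat T)-2\Delta\ \ge\ V_c-4\Delta.$$

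*Size of $\Delta$.* For each $m$, the set $\{t:m\in D_t\}$ is an interval. It differs from its estimated version in measure by at most $\sum_a|\hat\mu_a(m)-\mu_a(m)|$. Hence

$$\|\hat q-q\|\le\sum_a\|\hat\mu_a-\mu_a\|_{L^1(P_0)}+\int_0^1\big|\hat P_0(\hat D_t)-P_0(\hat D_t)\big|\,dt.$$

Given the fitted regressions, the last integrand is the absolute error of a sample proportion, so its mean is at most $1/(2\sqrt{n_0})$. The same argument gives $EW\le1/(2\sqrt{n_1})$. ∎
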